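\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tP}{\widetilde P}
\allowdisplaybreaks

\begin{document}

\title{On Rates of Convergence for Zooming Quantizers with Incommensurate Zoom Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noisy unstable plant can be stabilized over an erasure channel by a quantizer whose bin size shrinks by a factor $\alpha$ and expands by a factor $\gamma$. The known ergodicity results for this loop rest on $\theta=\log\gamma/\log(1/\alpha)$ being rational. We treat irrational $\theta$, for a scalar plant with Gaussian noise under the usual stability conditions. The loop is then not irreducible, but it converges weakly to a unique invariant distribution. Under a first moment condition on the zoom factors, the law of the plant state converges in total variation, and its exact order, in the sense of a limit superior, is an explicit function of the continued fraction of $\theta$. The distance is never $o(t^{-1/2})$, is $O(t^{-1/2})$ precisely when $\theta$ is badly approximable, and can decay arbitrarily slowly. For a smooth cost of suitable growth, the error on this scale is comparable to the derivative of the steady-state cost with respect to the threshold at which zooming in stops. These results follow from rate theorems for a class of Markov chains whose phase is rotated at random times.
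\end{abstract}

\section{Introduction and literature review}

A rate of convergence for a Markov chain is usually obtained from a drift inequality together with irreducibility \cite{MT}, \cite{TT}. Y\"uksel and Meyn \cite{YM} showed that, for stability, the drift need only hold along a sequence of stopping times $\{\mathcal T_n\}$. Zurkowski, Y\"uksel and Linder \cite{ZYL} derived geometric and subgeometric rates from conditions such as
\begin{equation}\label{eq:rt}
E[V(z_{\mathcal T_{n+1}})\mid \mathcal F_{\mathcal T_n}]\le \lambda V(z_{\mathcal T_n})+b_01_C(z_{\mathcal T_n}),\qquad \lambda<1,
\end{equation}
where $C$ is a small set, combined with bounds on the gaps $\mathcal T_{n+1}-\mathcal T_n$.

The application in both papers is a linear plant controlled over an erasure channel through a zooming quantizer, a device that goes back to \cite{GG} and \cite{BL}. The bin size is multiplied by $\gamma>1$ after an overflow or an erasure. Otherwise it is multiplied by $\alpha<1$, provided it exceeds a threshold $L$. To obtain irreducibility, \cite[Theorem 3.1]{YM} confines the logarithm of the bin size to a lattice; see also \cite{Y10}, \cite{KLY}. This requires
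\[
\theta=\frac{\log\gamma}{\log(1/\alpha)}
\]
to be rational, which excludes almost every design, for instance $\alpha=1/2$, $\gamma=3$. The geometric ergodicity theorem \cite[Theorem IV.2]{ZYL} does not restate the lattice hypothesis, but inherits it from \cite{YM}. Moment bounds for adaptive quantizers, such as those in \cite{NE} and \cite{KPRS}, do not address convergence in law. It is therefore natural to ask whether the hypothesis is only a convenience. Does the plant have an equilibrium when $\theta$ is irrational, and how fast is it approached?

In this paper we answer this question for a scalar plant with Gaussian noise. Let $q_k$ be the continued fraction denominators of $\theta$, and put
\begin{equation}\label{eq:omega}
\omega(t)=\max_{k\ge0}\frac1{q_k}\min\Big\{1,\frac{q_{k+1}}{\sqrt t}\Big\},\qquad t\ge1 .
\end{equation}
Under the stability conditions of \cite{YM}, we show that there is a unique invariant distribution $\pi$. Let $\pi^x$ be its plant marginal and $p$ the probability of a successful transmission. If $p\alpha+(1-p)\gamma<1$, then from every initial state $z$,
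\[
0<\limsup_{t\to\infty}\frac{\|P_z(x_t\in\cdot)-\pi^x\|_{TV}}{\omega(t)}<\infty .
\]
Since $\omega(t)\ge t^{-1/2}$, geometric convergence fails even for the plant state alone, although a geometric drift condition holds. If $p\alpha^2+(1-p)\gamma^2<1$, we also show that $\limsup_t|E_z[x_t^2]-\pi(x^2)|/\omega(t)$ lies between two positive multiples of $|\partial\pi(x^2)/\partial L|$.

The mechanism is that each zoom-out rotates the logarithm of the bin size, taken modulo $\log(1/\alpha)$, by the angle $\theta$. The closest earlier results therefore concern random walks on the circle. For i.i.d.\ steps, Su \cite{Su} and Berkes and Borda \cite{BB19}, \cite{BB22} obtained the Kolmogorov rate $t^{-1/2}$ for badly approximable angles, and $t^{-1/(2\eta)}$ for angles of Diophantine type $\eta$. These exponents are theirs. Nearest-neighbor walks with position-dependent probabilities are studied in \cite{Sinai}, \cite{CG} and \cite{DFS}, and Czudek and Dolgopyat \cite{CD} prove superpolynomial mixing in a smooth Diophantine setting. In our problem the rotations are triggered by an unbounded Markov component, whose law depends discontinuously on the angle. The independence used in the first group of papers and the smoothness used in \cite{CD} are both absent. We obtain bounds for every irrational angle with no logarithmic loss, we identify the functional that governs the slow part of an observable, and we prove that it does not vanish on the plant state.

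Section~\ref{s:pre} introduces the class of chains and collects background material. Section~\ref{s:rates} proves the general rate theorems. Section~\ref{s:ex} applies them to the quantizer.

\section{Markov Chains with a Rotating Phase}\label{s:pre}

\subsection{Preliminaries}

Let $\T=\R/\Z$, let $\Y$ be a standard Borel space, and let $\theta\in\R$. For $\phi\in\T$, let $S_\phi$ and $R_\phi$ be nonnegative kernels on $\Y$, measurable in $\phi$, whose sum is a transition probability. For a function $f$ on $\T\times\Y$, write $f_\phi=f(\phi,\cdot)$ and define
\[
(Sf)_\phi=S_\phi f_\phi,\qquad (Rf)_\phi=R_\phi f_{\phi+\theta},\qquad P=S+R .
\]
Let $z_t=(\phi_t,y_t)$ be the chain with kernel $P$. We call $\phi_t$ the \emph{phase}, and a step taken according to $R$ a \emph{rotation}. Let $N_t$ be the number of rotations in the first $t$ steps, so that $\phi_t=\phi_0+N_t\theta$. Let $\mathcal T_n=\min\{t:N_t=n\}$ and $\rho=R1$. If $G$ is a function of the phase alone, then
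\begin{equation}\label{eq:phase}
(I-S)G=\rho G,\qquad (I-P)G=\rho\,\big(G-G(\cdot+\theta)\big).
\end{equation}

We write $|f|_V=\sup|f|/V$ for functions and $\|\mu\|_V=|\mu|(V)$ for signed measures. The symbols $C<\infty$, $c>0$ and $\beta\in(0,1)$ denote constants that may change from line to line.

\subsection{Variation and continued fractions}

For a map $F$ from $\T$ to a Banach space, $\Var F$ is its total variation around the circle, and $\|F\|_{BV}=\sup\|F\|+\Var F$. For operator-valued maps, telescoping gives
\begin{equation}\label{eq:tel}
\Var(F_1\cdots F_n)\le\sum_{i=1}^n\sup\|F_1\cdots F_{i-1}\|\;\Var F_i\;\sup\|F_{i+1}\cdots F_n\| .
\end{equation}

\begin{definition}
Let $\mathcal O=\{n\theta:n\in\Z\}\subset\T$. A map is \emph{piecewise smooth} if finitely many points of $\mathcal O$ divide $\T$ into arcs $(\vartheta,\vartheta']$, on each of which it agrees with a $C^1$ map on the closed arc. It is \emph{regular} if it is a $BV$-limit of piecewise smooth maps. The \emph{total jump} of a regular map is
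\[
J(F)=\sum_{\vartheta\in\mathcal O}\big(F(\vartheta+)-F(\vartheta-)\big).
\]
\end{definition}

Both classes are closed under products and under translation by $\pm\theta$, and $\|J(F)\|\le\Var F$.

Let $\theta$ be irrational, with continued fraction denominators $1=q_0\le q_1<q_2<\cdots$. Then $q_{k+2}\ge2q_k$, and $q_k\theta\equiv\delta_k\pmod 1$ with $|\delta_k|<1/q_{k+1}$ \cite{Kh}. Put $\mathcal A_qF=q^{-1}\sum_{i<q}F(\cdot+i\theta)$. The Denjoy--Koksma inequality \cite[Ch.~VI]{He} states that, for scalar $F$,
\begin{equation}\label{eq:DK}
\Big\|\mathcal A_{q_k}F-\int_\T F\Big\|_\infty\le \frac{\Var F}{q_k}.
\end{equation}
We will also use the identity
\begin{equation}\label{eq:fejer}
F-\mathcal A_qF=G-G(\cdot+\theta),\qquad G=\sum_{i<q}\Big(1-\frac{i+1}q\Big)F(\cdot+i\theta).
\end{equation}

The function $\omega$ in \eqref{eq:omega} is non-increasing and tends to zero, while $\sqrt t\,\omega(t)$ is non-decreasing and at least $1$. Let $\mathcal R$ be the class of non-decreasing rate functions $r:[1,\infty)\to(0,\infty)$ for which $r(t)/\sqrt t$ is non-increasing. For $r\in\mathcal R$, the function $r(t)\min\{1,q_{k+1}/\sqrt t\}$ is largest at $t=q_{k+1}^2$. Hence $r\omega$ is bounded if and only if
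\begin{equation}\label{eq:crit}
\sup_k \frac{r(q_{k+1}^2)}{q_k}<\infty .
\end{equation}

\begin{definition}
A nonnegative sequence $\{d_t\}$ has \emph{exact order} $\omega$ if $0<\limsup d_t/\omega(t)<\infty$ and, for every $r\in\mathcal R$, the sequence $r(t)d_t$ is bounded if and only if \eqref{eq:crit} holds.
\end{definition}

\subsection{Drift and minorization}

We use Harris' theorem in the following form.

\begin{theorem}[{\cite[Theorem 1.3]{HM}}]\label{t:HM}
Suppose that a transition probability $P'$ satisfies $P'W\le\lambda W+b_0$, with $W\ge0$ and $\lambda<1$. Suppose also that $P'(y,\cdot)\ge c\nu'$ on $\{W\le M\}$, for a probability measure $\nu'$ and some $M>2b_0/(1-\lambda)$. Then there are $u>0$ and $\beta<1$, depending only on $(\lambda,b_0,c,M)$, such that
\[
\|(\mu_1-\mu_2)P'\|_{1+uW}\le\beta\|\mu_1-\mu_2\|_{1+uW}
\]
for all probability measures $\mu_1,\mu_2$.
\end{theorem}

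\begin{assumption}\label{a:drift}
There are $V:\T\times\Y\to[1,\infty)$, $\kappa>1$, $\lambda\in(0,1)$ and $b_0>0$ such that $PV^\kappa\le\lambda V^\kappa+b_0$. Moreover, $V(\phi,y)\le CV(\phi',y)$ for all $\phi,\phi',y$.
\end{assumption}

By Jensen's inequality, $V$ and $\sqrt V$ satisfy drift inequalities of the same form. After enlarging $\lambda$ and $b_0$, we assume that $PV\le\lambda V+b_0$ as well. Put $W=V(0,\cdot)$, and let $L_W$ be the space of measurable functions on $\Y$ with finite norm $|\cdot|_W$.

\begin{assumption}\label{a:hold}
There are $D\subset\Y$, $\epsilon\in(0,1)$ and a probability measure $\nu$ with $\nu(D)=1$ such that:
\begin{itemize}
\item[(a)] $S_\phi(y,\cdot)\ge\epsilon\nu$ for all $\phi\in\T$ and $y\in D$;
\item[(b)] for every $M$ there are $m\ge1$ and $c>0$ with $P_z(N_m=1,\ y_m\in D)\ge c$ whenever $V(z)\le M$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a:bv}
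The maps $\phi\mapsto S_\phi$ and $\phi\mapsto R_\phi$ have bounded variation in the operator norm of $L_W$.
\end{assumption}

Let $\B$ be the space of functions $f$ for which $\phi\mapsto f_\phi\in L_W$ has bounded variation, with the $BV$ norm $\|f\|_\B$. We call $f$ regular when this map is regular.

\section{Rates of Convergence under Random-Time Rotation}\label{s:rates}

Assumptions \ref{a:drift}--\ref{a:bv} are in force throughout this section, and $\theta$ is irrational except in Section~\ref{s:geo}.

\subsection{Sampling at the rotation times}

\begin{lemma}\label{l:kill}
Let $0\le P'\le P$ be a kernel. Suppose that for every $M$ there are $m\ge1$ and $c\in(0,1)$ with $(P')^m1\le1-c$ on $\{V\le M\}$. Then $(P')^tV\le C\beta^tV$.
\end{lemma}

\begin{proof}
With $b_1=b_0/(1-\lambda)$, we have $P^mV\le\lambda V+b_1$ for all $m\ge1$. Take $\lambda'=(1+\lambda)/2$, $M=2b_1/(1-\lambda)$ and $u=c/(2b_1)$. Then $(P')^m(1+uV)$ is at most $1-c/2+u\lambda V$ on $\{V\le M\}$, and at most $1+u\lambda'V$ elsewhere. Since $V\ge1$, both bounds are at most $\beta(1+uV)$ for some $\beta<1$. Iterating proves the claim.
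\end{proof}

The next lemma reduces any observable to a function of the phase. It is a version of the martingale--coboundary method \cite{GL}.

\begin{lemma}\label{l:dec}
There are measures $\mu_\phi$ on $\Y$, of bounded variation in $\phi$ for the norm $\|\cdot\|_W$, such that
\begin{equation}\label{eq:inv}
\mu_\phi=\mu_\phi S_\phi+\mu_{\phi-\theta}R_{\phi-\theta},\qquad \mu_\phi(\rho_\phi)=1 .
\end{equation}
For $f\in\B$, put $F_f(\phi)=\mu_\phi(f_\phi)$. Then
\begin{equation}\label{eq:dec}
f=(I-P)g_f+\rho F_f\qquad\text{for some $g_f$ with }\ \|g_f\|_\B\le C\|f\|_\B .
\end{equation}
For $f=1$ we can take $|g_1|\le C\sqrt V$. If $S_\phi$ and $R_\phi$ are piecewise smooth, then $\mu_\phi$ is regular.
\end{lemma}

\begin{proof}
By Assumption~\ref{a:hold}(b), Lemma~\ref{l:kill} applies to $S$. Hence $U=\sum_{i\ge0}S^i$ is bounded for $|\cdot|_V$, and $\tP=UR$ is the transition probability of the sampled chain $\{z_{\mathcal T_n}\}$. By \eqref{eq:tel}, $U_\phi=(I-S_\phi)^{-1}$ and $\tP_\phi=U_\phi R_\phi$ have bounded variation. They are piecewise smooth if $S_\phi$ and $R_\phi$ are.

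Take $\lambda'$ and $M$ as in the preceding proof, so that $PV\le\lambda'V+b_01_{\{V\le M\}}$. Since $c1_{\{V\le M\}}\le1-S^m1$, we have $U1_{\{V\le M\}}\le m/c$. This gives the random-time drift inequality
\[
\tP V=V-U(V-PV)\le\lambda'V+b_0m/c .
\]
Write $\tP^{(n)}_\phi=\tP_\phi\tP_{\phi+\theta}\cdots\tP_{\phi+(n-1)\theta}$. Then $\tP^{(n)}_\phi W\le C_1((\lambda')^nW+1)$ for some $C_1$. Fix $n_0\ge2$ with $C_1(\lambda')^{n_0}\le1/2$. By Assumption~\ref{a:hold}, for some $c>0$,
\[
\tP^{(n_0)}_\phi(y,\cdot)\ge c\,\nu\tP^{(n_0-1)}_{\phi+\theta}\qquad\text{whenever }W(y)\le5C_1 .
\]
Theorem~\ref{t:HM} thus applies to every block $\tP^{(n_0)}_\phi$, with the same constants.

Fix $y_0\in\Y$, and let $\Pi g$ be the constant function $g(y_0)$. Composing the blocks shows that $\Theta^{(n)}_\phi=(I-\Pi)\tP^{(n)}_\phi$ has operator norm at most $C\beta^n$. As $\tP_\phi1=1$, the operator $\Theta^{(n)}_\phi$ is the product of the $n$ operators $(I-\Pi)\tP_{\phi+i\theta}$. So \eqref{eq:tel} gives
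\begin{equation}\label{eq:Theta}
\|\Theta^{(n)}\|_{BV}\le C(n+1)\beta^n .
\end{equation}

The probability measures $\varpi^{(n)}_\phi=\tP^{(n)}_{\phi-n\theta}(y_0,\cdot)$ satisfy
\[
\varpi^{(n+1)}_\phi-\varpi^{(n)}_\phi=\big(\tP_{\phi-(n+1)\theta}\,\Theta^{(n)}_{\phi-n\theta}\big)(y_0,\cdot).
\]
By \eqref{eq:Theta}, they converge in $BV$ to probability measures $\varpi_\phi$, and $\varpi_\phi\tP_\phi=\varpi_{\phi+\theta}$. Put $\mu_\phi=\varpi_\phi U_\phi$. Then $\mu_\phi(I-S_\phi)=\varpi_\phi=\mu_{\phi-\theta}R_{\phi-\theta}$, which gives \eqref{eq:inv}. The construction also gives the last assertion of the lemma.

Let $v=Uf-F_f$, so that $\varpi_\phi(v_\phi)=0$. Then $(\tP^nv)_\phi$ also has $\varpi_\phi$-mean zero, and therefore equals $(I-1\otimes\varpi_\phi)\Theta^{(n)}_\phi v_{\phi+n\theta}$. By \eqref{eq:Theta}, the series $g_f=\sum_{n\ge0}\tP^nv$ converges in $\B$, with $\|g_f\|_\B\le C\|f\|_\B$. Applying $I-S$ to the identity $g_f-URg_f=Uf-F_f$ gives \eqref{eq:dec}.

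The bounds on suprema above use only Assumptions \ref{a:drift} and \ref{a:hold}, which also hold for $\sqrt V$. Applying these bounds to the series for $g_1$ gives $|g_1|\le C\sqrt V$.
\end{proof}

Put $\tau(\phi)=\mu_\phi(\Y)$, so that $1\le\tau\le C$, and let $\bar\tau=\int_\T\tau$. By \eqref{eq:inv}, the probability measure
\begin{equation}\label{eq:pi}
\pi(d\phi,dy)=\bar\tau^{-1}\,d\phi\,\mu_\phi(dy)
\end{equation}
is invariant. It satisfies $\pi(f)=\bar\tau^{-1}\int F_f$, and $\pi(\rho F)=\bar\tau^{-1}\int F$ for functions $F$ of the phase.

\subsection{Smoothness in time}

For a lazy contraction, the following estimate is classical \cite{FW}. Here we extract the laziness from the set $D$.

\begin{lemma}\label{l:time}
For all $t\ge1$, we have $|P^t(I-P)f|_V\le Ct^{-1/2}|f|_V$.
\end{lemma}

\begin{proof}
Write $P=H+P_0$, where $H((\phi,y),\cdot)=\epsilon1_D(y)\,\delta_\phi\otimes\nu$. Then $P_0\ge0$ and $H^2=\epsilon H$. Let $I_s$ indicate that step $s$ is taken according to $H$, and put
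\[
n_t=\sum_{s\le t}I_s,\qquad k_t=\sum_{s<t}I_sI_{s+1}.
\]
Let $X_t=k_t/(\epsilon(n_t-1))$ if $n_t\ge2$, and $X_t=0$ otherwise. Note that $|1-X_t|\le1/\epsilon$.

Expand $P^t$ into words in $H$ and $P_0$, and collapse each run of $H$'s to a single letter. A collapsed word of length $t-k$ that contains $i\ge1$ letters $H$ receives the coefficient $\binom{k+i-1}{i-1}\epsilon^k$. Its coefficient in $P^{t-1}$ is this number times $k/(\epsilon(k+i-1))$, where the factor is read as $0$ if $k=0$. On the corresponding paths $k_t=k$ and $n_t=k+i$, so the factor is $X_t$. The only collapsed word that occurs in $P^{t-1}$ but not in $P^t$ is $P_0^{t-1}$. Hence
\begin{equation}\label{eq:words}
P^tf(z)-P^{t-1}f(z)=E_z[(1-X_t)f(z_t)]-P_0^{t-1}f(z).
\end{equation}

By Assumption~\ref{a:hold}, Lemma~\ref{l:kill} applies to $P-H/2\ge P_0$. So $P_0^{t-1}V\le C\beta^tV$ and $E_z[2^{-n_t}]\le C\beta^tV(z)$. For small $c$, it follows that $P_z(n_t\le ct+1)\le C\beta^tV(z)$.

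After an $H$-step the chain is in $D$. Therefore $M_t=\sum_{s<t}I_s(I_{s+1}-\epsilon)$ is a martingale with bounded increments, and $|k_t-\epsilon(n_t-1)|\le|M_t|+1$. Let $\kappa'$ be conjugate to $\kappa$. Azuma's inequality gives $\|M_t\|_{L^{\kappa'}}\le C\sqrt t$, and so
\[
\|1-X_t\|_{L^{\kappa'}(P_z)}\le\min\{1/\epsilon,\ CV(z)t^{-1/2}\}.
\]
Also $\|V(z_t)\|_{L^\kappa(P_z)}\le\lambda^{t/\kappa}V(z)+C$. H\"older's inequality now bounds \eqref{eq:words} by $CV(z)t^{-1/2}|f|_V$.
\end{proof}

\subsection{A general result on convergence}

\begin{theorem}\label{t:upper}
Under Assumptions \ref{a:drift}--\ref{a:bv}, with $\theta$ irrational, $\pi$ is the only invariant probability measure. For all $z$ and $t$, the measures $P^t(z,\cdot)$ and $\pi$ are mutually singular. Nevertheless,
\[
|P^tf-\pi(f)|_V\le C\|f\|_\B\,\omega(t),\qquad f\in\B,\ t\ge1 .
\]
\end{theorem}

\begin{proof}
Let $\mathcal E(t)$ be the supremum of $|P^tf-\pi(f)|_V$ over $\|f\|_\B\le1$, and put $\Gamma(t)=\mathcal E(t)/\omega(t)<\infty$. We bound $\Gamma$ in terms of its value at half the time.

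Take $f$ with $\pi(f)=0$ and $\|f\|_\B\le1$. Define $F^0=F_f$ and $F^{k+1}=\mathcal A_{q_{k+1}}F^k$. These functions have mean zero and variation at most $C$, so $\|F^k\|_\infty\le C/q_k$ by \eqref{eq:DK}. By \eqref{eq:fejer}, $F^k-F^{k+1}=G^k-G^k(\cdot+\theta)$, where
\[
\|G^k\|_\infty\le Cq_{k+1}/q_k,\qquad \|G^k\|_\B\le Cq_{k+1}.
\]
Choose $n$ with $q_n\le\sqrt t<q_{n+1}$. By \eqref{eq:phase} and \eqref{eq:dec},
\[
f=(I-P)g_f+\sum_{k<n}(I-P)G^k+\rho F^n .
\]
For $s\in\{2t,2t+1\}$, write $P^s(I-P)G^k=P^{s-t}(I-P)P^t(G^k-\pi(G^k))$. Lemma~\ref{l:time} gives
\[
\mathcal E(s)\le\frac C{\sqrt t}+\frac C{\sqrt t}\sum_{k<n}\min\Big\{\frac{q_{k+1}}{q_k},\ q_{k+1}\mathcal E(t)\Big\}+\frac C{q_n}.
\]
By \eqref{eq:omega}, each of $t^{-1/2}$, $1/q_n$ and $q_{k+1}/(q_k\sqrt t)$, $k<n$, is at most $\omega(t)$. Also $\omega(t)\le\sqrt3\,\omega(s)$. Using $\min\{1,u\}\le\sqrt u$ and the geometric growth of $q_k$, we obtain
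\[
\Gamma(s)\le C+C\sum_{k<n}\min\Big\{1,\frac{q_{k+1}}{\sqrt t}\,\Gamma(t)\Big\}\le C+C\sqrt{\Gamma(t)} .
\]
By induction, $\Gamma$ is bounded.

If $\pi'$ is an invariant probability measure and $f\in\B$ is bounded, then $\pi'(f)=\pi'(P^tf)\to\pi(f)$. Taking $f$ to be the indicator of an arc times a measurable set gives $\pi'=\pi$. Finally, $\phi_t$ lies in the countable set $\phi_0+\mathcal O$, whereas the phase marginal of $\pi$ has a density.
\end{proof}

\subsection{Exact subgeometric rates}

Suppose now that $S_\phi$ and $R_\phi$ are piecewise smooth. For regular $f$, define
\begin{equation}\label{eq:Jpi}
J_\pi(f)=\bar\tau^{-1}J\big(F_{f-\pi(f)}\big).
\end{equation}
This single number controls the slowest part of $P^tf$.

\begin{theorem}\label{t:exact}
In the setting of Theorem~\ref{t:upper}, let $S_\phi$ and $R_\phi$ be piecewise smooth. For every $z$ there are constants $0<c_z\le C_z<\infty$ such that, for every regular $f$,
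\[
c_z|J_\pi(f)|\le\limsup_{t\to\infty}\frac{|P^tf(z)-\pi(f)|}{\omega(t)}\le C_z|J_\pi(f)| .
\]
If $J_\pi(f)\ne0$, then $|P^tf(z)-\pi(f)|$ has exact order $\omega$.
\end{theorem}

\begin{proof}
Assume that $\pi(f)=0$, and write $F=F_f$. Put $e(u)=\exp(2\pi iu)$ and $\widehat F(q)=\int F(\phi)e(-q\phi)\,d\phi$.

\emph{Step 1: the upper bound.} Let $\mathcal C$ be the $BV$-closure of the set of functions $G-G(\cdot+\theta)$ with $\Var G<\infty$. Let $\psi(\phi)=1/2-\phi$ on $(0,1]$. This function has mean zero and a single jump, of size $1$. We claim that
\begin{equation}\label{eq:saw}
F-J(F)\psi\in\mathcal C .
\end{equation}
By continuity, it suffices to consider a piecewise smooth $F$ of mean zero, with jumps $J_n$ at the points $n\theta$. Then $F-\sum_nJ_n\psi(\cdot-n\theta)$ is absolutely continuous, and so is a $BV$-limit of trigonometric polynomials of mean zero. These polynomials belong to $\mathcal C$, and so does each $\psi(\cdot-n\theta)-\psi$. This proves \eqref{eq:saw}.

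For $g\in\B$, Lemma~\ref{l:time} and Theorem~\ref{t:upper} give $|P^t(I-P)g|_V=O(t^{-1/2}\omega(t))$. By \eqref{eq:phase}, Theorem~\ref{t:upper} and approximation, $|P^t(\rho F')|_V=o(\omega(t))$ for every $F'\in\mathcal C$. Thus
\[
P^tf(z)=J(F)\,P^t(\rho\psi)(z)+o(\omega(t)),
\]
and the upper bound follows from Theorem~\ref{t:upper}.

We also have $|q\widehat G(q)|\le\Var G$, $e(q_k\theta)\to1$ and $\widehat\psi(q)=1/(2\pi iq)$. So \eqref{eq:saw} implies
\begin{equation}\label{eq:four}
q_k|\widehat F(q_k)|\to|J(F)|/(2\pi).
\end{equation}

\emph{Step 2: the number of rotations.} Let $B(n)=\sum_{i<n}\tau(\phi_0+i\theta)$. By \eqref{eq:dec} with $f=1$, the process $B(N_t)-t-g_1(z_t)$ is a martingale. Its increments are bounded in $L^2(P_z)$, since $g_1^2\le CV$. Hence
\[
E_z|B(N_{t+s})-B(N_t)-s|\le C_z\sqrt s\qquad\text{for all }t,s.
\]
Since $1\le\tau\le C$, there are deterministic numbers $\bar N_t$ such that
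\begin{equation}\label{eq:conc}
E_z|N_t-\bar N_t|\le C_z\sqrt t,\qquad t\ge1 .
\end{equation}
By \eqref{eq:DK}, $B(n+i)-B(n)=i\bar\tau+o(i)$ uniformly in $n$. Consequently
\begin{equation}\label{eq:lln}
\sup_{t\ge0}\ \max_{s\le T}E_z|N_{t+s}-N_t-s/\bar\tau|=o(T),\qquad T\to\infty .
\end{equation}

\emph{Step 3: the choice of scales.} If the ratios $q_{k+1}/q_k$ are bounded, call every index $k$ \emph{extremal}. Otherwise, call $k$ extremal if $q_{k+1}/q_k\ge q_{i+1}/q_i$ for all $i\le k$. From now on, $k\to\infty$ through extremal indices. Write $q=q_k$, $q'=q_{k+1}$ and $t_0=\lceil\epsilon_0q'^2\rceil$.

Since $e(q\phi_t)=e(q\phi_0)e(\delta_kN_t)$, \eqref{eq:conc} allows us to fix $\epsilon_0\in(0,1]$, independently of $f$, so that for large $k$,
\begin{equation}\label{eq:coh}
|E_z[e(q\phi_{t_0})]|\ge1/2 .
\end{equation}
In \eqref{eq:omega}, the terms of index $i\ge k$ are at most $1/q$, and those of index $i<k$ are at most $q_{i+1}/(q_i\sqrt t)$. Extremality therefore gives
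\begin{equation}\label{eq:omk}
\omega(t)\le C_z/q,\qquad t\ge t_0 .
\end{equation}

Fix $\zeta>0$. We choose continued fraction denominators $q_-\le q$ and $q_+\ge q'$ so that, for large $k$,
\begin{equation}\label{eq:scales}
\frac{q_-}{q'}\le\zeta,\qquad \frac{q^2}{q_-q_+}\le\zeta,\qquad \frac q{q_-}=O(1),\qquad\frac{q_+}{q'}=O(1).
\end{equation}
In the unbounded case $q'/q\to\infty$, and we take $q_-=q$, $q_+=q'$. In the bounded case we take $q_-=q_{k-i}$ and $q_+=q_{k+i'}$, fixing first $i$ and then $i'$ large. In the next step, the constants $C$ may depend on $f$ and $z$, but not on $\zeta$.

\emph{Step 4: detecting the frequency $q$.} Let $T=\lceil\bar\tau q_+\rceil$ and
\[
\Sigma=\sum_{s<T}e(-\delta_ks/\bar\tau)\,P^{t_0+s}f(z).
\]
By \eqref{eq:phase}, \eqref{eq:DK}, \eqref{eq:fejer} and \eqref{eq:dec}, we have $f=(I-P)g'+\rho F'$, where
\[
F'=\mathcal A_{q_-}F,\qquad \|F'\|_\infty\le C/q_-,\qquad \|g'\|_\B\le Cq_- .
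\]
Summation by parts, Theorem~\ref{t:upper} and \eqref{eq:omk} bound the contribution of $(I-P)g'$ to $\Sigma$ by
\[
C\Big(1+\frac T{q'}\Big)\sup_{t\ge t_0}|P^tg'(z)-\pi(g')|\le C\,\frac{q_+}{q'}\,\frac{q_-}q\le C\zeta\,\frac{q_+}q .
\]
The contribution of $\rho F'$ is
\[
E_z\sum_{s<T}e(-\delta_ks/\bar\tau)\,F'(\phi_{t_0+s})\,(N_{t_0+s+1}-N_{t_0+s}).
\]
Replace $s/\bar\tau$ by $N_{t_0+s}-N_{t_0}$. By \eqref{eq:lln} and \eqref{eq:scales}, the error is $o(T^2/(q_-q'))=o(q_+/q)$. With $\Phi(\phi)=F'(\phi)e(-q\phi)$, the resulting expression is
\[
E_z\Big[e(q\phi_{t_0})\sum_{0\le n<N_{t_0+T}-N_{t_0}}\Phi(\phi_{t_0}+n\theta)\Big].
\]
Replacing the range of summation by $0\le n<q_+$ costs $o(T/q_-)=o(q_+/q)$, again by \eqref{eq:lln}. By \eqref{eq:DK}, the inner sum then differs from $q_+\widehat{F'}(q)$ by at most
\[
\Var\Phi\le Cq/q_-\le C\zeta q_+/q .
\]
Finally, $\widehat{F'}(q)=\widehat F(q)\,q_-^{-1}\sum_{n<q_-}e(n\delta_k)$, which is within $C\zeta/q$ of $\widehat F(q)$. Together with \eqref{eq:four} and \eqref{eq:coh}, these estimates give
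\[
|\Sigma|\ge\frac{q_+}q\Big(\frac{|J(F)|}{4\pi}-C\zeta-o(1)\Big).
\]
Suppose that $J(F)\ne0$. Choose $\zeta$ small and use $T\le2\bar\tau q_+$. For every large extremal $k$, we obtain
\begin{equation}\label{eq:low}
\sup_{t\ge\epsilon_0q_{k+1}^2}|P^tf(z)|\ge\frac{|J_\pi(f)|}{32\,q_k}.
\end{equation}
With \eqref{eq:omk}, this proves the lower bound.

\emph{Step 5: rate functions.} Let $r\in\mathcal R$. If \eqref{eq:crit} holds, then $r(t)|P^tf(z)|$ is bounded, by Theorem~\ref{t:upper}. Conversely, suppose that it is bounded and that $J(F)\ne0$. Then \eqref{eq:low} gives
\[
r(q_{k+1}^2)\le\epsilon_0^{-1/2}r(\epsilon_0q_{k+1}^2)\le Cq_k
\]
for all large extremal $k$. For any other large $k$, the last extremal index $i<k$ satisfies $q_{i+1}/q_i\ge q_{k+1}/q_k$. Hence
\[
r(q_{k+1}^2)\le r(q_{i+1}^2)\frac{q_{k+1}}{q_{i+1}}\le Cq_i\frac{q_{k+1}}{q_{i+1}}\le Cq_k,
\]
and \eqref{eq:crit} holds.
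\end{proof}

Let $\eta=\limsup_k\log q_{k+1}/\log q_k\in[1,\infty]$ be the Diophantine type of $\theta$. It equals $1$ for almost every $\theta$ \cite{Kh}.

\begin{corollary}\label{c:arith}
Let $\{d_t\}$ have exact order $\omega$.
\begin{itemize}
\item[(i)] The sequence $d_t$ is not $o(t^{-1/2})$. It is $O(t^{-1/2})$ if and only if $\theta$ is badly approximable, that is, $q_{k+1}/q_k$ is bounded.
\item[(ii)] $\sup\{u\ge0:d_t=O(t^{-u})\}=1/(2\eta)$.
\item[(iii)] For each unbounded $r\in\mathcal R$ there is a dense $G_\delta$ set of values of $\theta$ for which $r(t)d_t$ must be unbounded.
\end{itemize}
\end{corollary}

\begin{proof}
For (i) and (ii), use $\omega(t)\ge t^{-1/2}$ and apply \eqref{eq:crit} to $r(t)=t^u$, $u\le1/2$. For (iii), the condition that $r(q_{k+1}^2)>nq_k$ for some $k$ is open in the irrationals. It is also dense, because any finite continued fraction can be extended by a large partial quotient. Intersect over $n$.
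\end{proof}

\subsection{Geometric ergodicity}\label{s:geo}

\begin{proposition}\label{p:rat}
Let Assumptions \ref{a:drift} and \ref{a:hold} hold, and let $\theta$ be rational with reduced denominator $n$. Then each closed class $(\phi_*+n^{-1}\Z)\times\Y$ carries a unique invariant distribution $\pi_*$, and $\|P^t(z,\cdot)-\pi_*\|_V\le C\beta^tV(z)$ on that class.
\end{proposition}

\begin{proof}
Take $M>2b_0/(1-\lambda)^2$ so large that $\delta_\phi\otimes\nu$ gives mass at least $1/2$ to $\{V\le M\}$ for every $\phi$. For $z=(\phi,y)$ in this set, Assumption~\ref{a:hold} gives
\[
P^{m+1+i}(z,\cdot)\ge c\,\epsilon^{1+i}\,\delta_{\phi+\theta}\otimes\nu,\qquad i\ge0 .
\]
At most $n$ repetitions bring the phase to $\phi_*$. So $P^{n(m+1)}(z,\cdot)\ge c'\delta_{\phi_*}\otimes\nu$ for all $z$ in the class with $V(z)\le M$. The result follows from Theorem~\ref{t:HM} applied to $P^{n(m+1)}$.
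\end{proof}

\section{An Application in Networked Control}\label{s:ex}

Consider the plant $x_{t+1}=ax_t+bu_t+w_t$, where $|a|\ge1$, $b\ne0$, and the $w_t$ are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$. Fix an integer $K\ge2$. The quantizer $Q^\Delta(x)=\Delta Q^1(x/\Delta)$ divides $[-K\Delta/2,K\Delta/2]$ into $K$ bins of length $\Delta$. It returns the midpoint of the bin containing $x$, and returns $0$ outside this interval. Successful transmissions are indicated by i.i.d.\ Bernoulli variables $\Upsilon_t$, independent of the noise, with mean $p\in(0,1]$.

With $h_t=2x_t/(K\Delta_t)$, the policy of \cite{YM}, \cite{ZYL} gives the closed loop
\begin{equation}\label{eq:loop}
x_{t+1}=a\big(x_t-\Upsilon_tQ^{\Delta_t}(x_t)\big)+w_t,\qquad
\Delta_{t+1}=\begin{cases}\gamma\Delta_t,&|h_t|>1\text{ or }\Upsilon_t=0,\\
\alpha\Delta_t,&|h_t|\le1,\ \Upsilon_t=1,\ \Delta_t>L,\\
\Delta_t,&\text{otherwise.}\end{cases}
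\end{equation}
The state space is the absorbing set $\R\times(\alpha L,\infty)$, where $L>0$. We impose the stability conditions of \cite{YM}:
\begin{equation}\label{eq:stab}
\gamma>|a|,\qquad |a|/K<\alpha<1,\qquad \alpha\gamma^{1/p-1}<1 .
\end{equation}
Put $\lambda_s=p\alpha^s+(1-p)\gamma^s$. The last inequality in \eqref{eq:stab} says that $\lambda_s<1$ for all small $s>0$.

Write $\Delta=L\alpha^{1-j-\phi}$ with $\phi\in(0,1]$ and $j\in\Z_+$, and let $y=(h,j)$. A zoom-out sends $(\phi,j)$ to $(\phi+\theta,\ j+\lceil\phi+\theta\rceil-1)$, with the phase taken modulo $1$. Any other step keeps $\phi$ and sends $j$ to $\max\{j-1,0\}$. Thus \eqref{eq:loop} is a chain of the type in Section~\ref{s:pre}. Using $h$ in place of $x$ matters here, because it makes the bin edges independent of the phase.

\begin{lemma}\label{l:ver}
Let \eqref{eq:stab} hold, and let $s>0$ satisfy $\lambda_s<1$. Then Assumptions \ref{a:drift}--\ref{a:bv} hold with some $V\ge c(1+|x|+\Delta)^s$, and $S_\phi$ and $R_\phi$ are piecewise smooth. All constants are locally uniform in $L$.
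\end{lemma}

\begin{proof}
Given the type of step, the next value of $h$ is $h'=\bar h+\xi$, where $\xi=2w/(K\Delta')$ and $\Delta'$ is the next bin size. The mean $\bar h$ depends on $y$ but not on $\phi$, and
\[
|\bar h|\le\chi_0\max\{1,|h|\},\qquad \chi_0=\max\{|a|/\gamma,\ |a|/(K\alpha)\}<1 .
\]
Fix $\chi\in(\chi_0,1)$. Then $|h'|\le\max\{\chi\max\{1,|h|\},\,C|\xi|\}$.

Choose $s'>s$ with $\lambda_{s'}<1$. Then choose $n\ge s'$ and $M_0\ge1$ with $\gamma^{s'}(M_0^{-1}+\chi^n)<1$. Let $v(h)=1$ for $|h|\le1$ and $v(h)=M_0|h|^n$ otherwise, and put $V_0=(\Delta/(\alpha L))^{s'}v(h)$. We have
\[
v(h')\le1+M_0\chi^n|h|^n1_{\{|h|>1\}}+C|\xi|^n,\qquad E[(\Delta')^{s'}|\xi|^n]\le C .
\]
Hence $PV_0\le\lambda_{s'}V_0+C$ if $|h|\le1$, and $PV_0\le\gamma^{s'}(M_0^{-1}+\chi^n)V_0+C$ if $|h|>1$. So Assumption~\ref{a:drift} holds for $V=V_0^{s/s'}$, which is comparable to $\alpha^{-sj}(1+|h|)^{ns/s'}$. This also gives the stated lower bound on $V$.

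Let $D=[-1,1]\times\{0\}$, and let $\nu$ be uniform on $D$. Assumption~\ref{a:hold}(a) holds because the Gaussian densities involved have bounded means and variances in a compact subset of $(0,\infty)$. For (b), note that $h$ and $j$ are bounded on $\{V\le M\}$. Consider the following event:
\begin{itemize}
\item if $|h|\le1$, a successful transmission occurs and the noise puts $h$ in $(1,2]$;
\item the quantizer then zooms out, and the noise puts $h$ in $[-1,1]$;
\item all further transmissions up to time $m$ succeed, and $h$ stays in $[-1,1]$.
\end{itemize}
For fixed large $m$, this event implies $N_m=1$ and $y_m\in D$. Its probability is bounded below on $\{V\le M\}$.

On the two arcs with endpoints $0$ and $-\theta$, the phase enters $S_\phi$ and $R_\phi$ only through the standard deviation of $\xi$, which is proportional to $\alpha^\phi$. The first two $\phi$-derivatives of the density of $h'$ are therefore bounded by that density times $C(1+\tilde\xi^4)$, where $\tilde\xi$ is the standardized variable. The variance of $\xi$ is bounded, and $j$ increases by at most $\lceil\theta\rceil$. So the integrals of these bounds against $W$ are at most $CW(y)$. This proves piecewise smoothness in operator norm. Every estimate above is uniform for $L$ in a compact subset of $(0,\infty)$.
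\end{proof}

In the next two lemmas $\theta$ is irrational. We write $\pi_L$ for $\pi$ when the dependence on $L$ matters. A cost $\ell\in C^2(\R)$ is called \emph{$s$-admissible} if $\lambda_s<1$ and
\[
|\ell(x)|+|x\ell'(x)|+|x^2\ell''(x)|\le C(1+|x|^s).
\]
At fixed $y$, the state $x$ is proportional to $\alpha^{-\phi}$. Hence $\ell(x)$ is a piecewise smooth element of $\B$, for the function $V$ of Lemma~\ref{l:ver}.

\begin{lemma}\label{l:sens}
If $\ell$ is $s$-admissible, then $L\mapsto\pi_L(\ell)$ is continuously differentiable, and
\[
J_\pi(\ell)=-L\log(1/\alpha)\,\frac{\partial\pi_L(\ell)}{\partial L}.
\]
\end{lemma}

\begin{proof}
Write $L=\alpha^{-v}$. Let $F^{(n)}(\phi,v)=\varpi^{(n)}_\phi U_\phi\ell_\phi$ be the approximations to $F_\ell$ from Lemma~\ref{l:dec}. They are piecewise smooth in $\phi$, with breakpoints that do not depend on $v$. On each arc, $\phi$ and $v$ enter only through $\Delta=\alpha^{1-j-\phi-v}$, so $F^{(n)}$ is a $C^1$ function of $\phi+v$. Therefore
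\[
\frac d{dv}\int_\T F^{(n)}\,d\phi=\int_\T\partial_\phi F^{(n)}\,d\phi=-J\big(F^{(n)}(\cdot,v)\big).
\]
The convergence $F^{(n)}\to F_\ell$ holds in $BV$, locally uniformly in $v$. Hence $\int F_\ell$ is $C^1$ in $v$, with derivative $-J(F_\ell)$. The same holds for the cost $1$, for which $F_1=\tau$. Differentiating $\pi_L(\ell)=\int F_\ell/\int\tau$ gives $d\pi_L(\ell)/dv=-J_\pi(\ell)$.
\end{proof}

It remains to exclude the possibility that the slow oscillation of the bin size is invisible in the plant state. We detect it at the smallest bin size.

\begin{lemma}\label{l:nondeg}
For every $L>0$ there is $\ell\in C_c^\infty(\R)$ with $J_\pi(\ell)\ne0$.
\end{lemma}

\begin{proof}
Extend the rule \eqref{eq:loop} to $\Delta=\alpha L$. For $\vartheta\in\mathcal O$, let $\pi^\pm_\vartheta$ be the image of $\mu_{\vartheta\pm}$ under the corresponding one-sided limit of the coordinate map $y\mapsto(x,\Delta)$. This map is continuous in $\phi$ except at $\phi=0$, so $\sum_\vartheta\|\pi^+_\vartheta-\pi^-_\vartheta\|_{TV}<\infty$. Among these measures, only $\pi_0^\pm$ can charge $\{\Delta=L\}$, and only $\pi^+_0$ can charge $\{\Delta=\alpha L\}$. Define a finite signed measure on $\R\times[\alpha L,\infty)$ by
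\[
\Xi=\sum_{\vartheta\in\mathcal O}(\pi^+_\vartheta-\pi^-_\vartheta)-J(\tau)\,\pi .
\]
By \eqref{eq:Jpi}, $\bar\tau J_\pi(\ell)=\Xi(\ell)$ for $\ell\in C_c^\infty(\R)$. We must therefore show that the $x$-marginal of $\Xi$ is not zero.

Let $S^+$ be the kernel $S$, modified to zoom in also when $\Delta=L$. If $f(x,\Delta)$ is bounded and continuous, then at fixed $h$ the functions $Sf$ and $Rf$ are continuous in $\Delta$. The one exception is that $Sf$ has right limit $S^+f$ at $\Delta=L$. Taking one-sided limits in \eqref{eq:inv}, by dominated convergence, gives
\begin{equation}\label{eq:sided}
\pi^-_\vartheta=\pi^-_\vartheta S+\pi^-_{\vartheta-\theta}R,\qquad
\pi^+_\vartheta=\pi^+_\vartheta S^++\pi^+_{\vartheta-\theta}R .
\end{equation}
Subtracting and summing over $\mathcal O$, we obtain
\begin{equation}\label{eq:Xi}
\Xi=\Xi P+\pi_0^+(S^+-S).
\end{equation}
Let $\mathsf n$ be the $N(0,\sigma^2)$ density. Both terms on the right of \eqref{eq:Xi} end with the addition of the noise. So there is a finite signed measure $\Xi_0$ with
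\[
\Xi(dx,d\Delta)=dx\int_{x'}\mathsf n(x-x')\,\Xi_0(dx',d\Delta).
\]

By \eqref{eq:sided}, the restriction of $\pi_0^+$ to each level $\Delta=L\alpha^{1-j}$ either vanishes or has a continuous, strictly positive density. If it is nonzero at a level $j\ge1$, then $S^+$ carries positive mass to level $j-1$. Since $\pi_0^+\ne0$, it has a strictly positive density $\mathsf k(x)$ on $\{\Delta=\alpha L\}$. On that set $\Xi$ coincides with $\pi_0^+$.

Let $\Xi^{\rm err}$ be the image of $\Xi$ under the quantization error $(x,\Delta)\mapsto x-Q^\Delta(x)$. Put $c_i=i-(K+1)/2$. Errors caused by overflow have modulus larger than $\alpha L$. Thus, for $0<u<\alpha L$, the density of $\Xi^{\rm err}$ is
\[
\int1_{\{u<\Delta/2\}}\sum_{i=1}^K\mathsf n(u+c_i\Delta-x')\,\Xi_0(dx',d\Delta).
\]
By dominated convergence, this function has one-sided limits at $u=\alpha L/2$, and only the level $\Delta=\alpha L$ contributes to their difference. That difference is $\sum_i\mathsf k(\alpha L/2+c_i\alpha L)>0$. Hence $\Xi^{\rm err}\ne0$.

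Suppose that the $x$-marginal of $\Xi$ vanishes. The last term of \eqref{eq:Xi} has zero $x$-marginal, so the $x$-marginal of $\Xi P$ vanishes too. The erasure part of this marginal is zero, since it depends only on the $x$-marginal of $\Xi$. What remains is $p$ times the measure $\Xi^{\rm err}$, dilated by $a$ and convolved with $\mathsf n$. Convolution with a Gaussian is injective on finite signed measures, so $\Xi^{\rm err}=0$. This is a contradiction.
\end{proof}

\begin{theorem}\label{t:main}
Consider the closed loop \eqref{eq:loop} under \eqref{eq:stab}, started at any $z=(x_0,\Delta_0)$ with $\Delta_0>\alpha L$.
\begin{itemize}
\item[(i)] If $\theta$ is rational with reduced denominator $n$, the chain is geometrically ergodic on the class $\{\Delta\in\Delta_0\alpha^{\Z/n}\}$.
\item[(ii)] If $\theta$ is irrational, there is a unique invariant distribution $\pi$. The law of $(x_t,\Delta_t)$ converges weakly to $\pi$, but is singular with respect to $\pi$ for every $t$.
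\item[(iii)] If $\theta$ is irrational, then $d_t=\|P_z(x_t\in\cdot)-\pi^x\|_{TV}$ satisfies $\limsup d_t/\omega(t)>0$. If also $p\alpha+(1-p)\gamma<1$, then $d_t\le C_z\omega(t)$ for all $t\ge1$, and $d_t$ has exact order $\omega$.
\item[(iv)] If $\theta$ is irrational and $\ell$ is $s$-admissible, then
\[
c\,\Big|\frac{\partial\pi_L(\ell)}{\partial L}\Big|\le\limsup_{t\to\infty}\frac{|E_z[\ell(x_t)]-\pi_L(\ell)|}{\omega(t)}\le C\,\Big|\frac{\partial\pi_L(\ell)}{\partial L}\Big| ,
\]
where $c,C>0$ depend on $z$, $s$ and the system, but not on $\ell$. The error has exact order $\omega$ whenever the derivative is nonzero.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:ver}, the results of Section~\ref{s:rates} apply. Part (i) is Proposition~\ref{p:rat}. Part (ii) follows from Theorem~\ref{t:upper}, because every smooth compactly supported function of $(x,\Delta)$ belongs to $\B$. Part (iv) combines Theorem~\ref{t:exact} and Lemma~\ref{l:sens}.

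For (iii), take $\ell$ from Lemma~\ref{l:nondeg}. Then $d_t\ge c|E_z[\ell(x_t)]-\pi(\ell)|$, and the right side has exact order $\omega$ by Theorem~\ref{t:exact}. It remains to prove the upper bound when $\lambda_1<1$. Use Lemma~\ref{l:ver} with $s=1$. Let $f(x)$ be Borel with $|f|\le1$, and put $\bar f=f*\mathsf n$, so that $|\bar f|+|\bar f'|\le C$. Then
\[
Pf(x,\Delta)=(1-p)\bar f(ax)+p\bar f\big(a(x-Q^\Delta(x))\big).
\]
At fixed $y$, both arguments of $\bar f$ are proportional to $\alpha^{-\phi}$, and they are bounded by $C(|x|+\Delta)\le CW(y)$. Hence $\|Pf\|_\B\le C$, uniformly in $f$. Theorem~\ref{t:upper} applied to $Pf$ gives $d_{t+1}\le CV(z)\omega(t)$, and $\omega(t)\le\sqrt2\,\omega(t+1)$.
\end{proof}

\begin{remark}
Part (i) gives the geometric ergodicity of \cite[Theorem IV.2]{ZYL} on a lattice, without the second moment condition assumed there. Part (iii) shows that the lattice cannot be dispensed with. For example, take $a=2$, $K=8$, $p=0.95$, $\alpha=1/2$ and $\gamma=3$. Then \eqref{eq:stab} holds and $\lambda_1,\lambda_2<1$, but $d_t$ is not $o(t^{-1/2})$. Here $\theta=\log_23$ has finite type by Baker's theorem \cite[Theorem 3.1]{Ba}, so Corollary~\ref{c:arith} shows that $d_t$ does decay polynomially.
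\end{remark}

\begin{remark}
Let $\theta$ be irrational and $\lambda_2<1$. By (iv), the error in the mean-square cost is $o(\omega(t))$ if and only if $L$ is a critical point of $\pi_L(x^2)$. Not every $L$ is critical, because $\pi_L(x^2)\to\infty$ as $L\to\infty$. To see this, note that $|x-Q^\Delta(x)|\ge|x|$ whenever $|x|<\alpha L/4$. Stationarity of $E|x_t|$ then gives
\[
\pi_L\big((E|x+w|-|x|)1_{\{|x|<\alpha L/4\}}\big)\le\pi_L\big(|x|1_{\{|x|\ge\alpha L/4\}}\big).
\]
If $\pi_L(x^2)$ stayed bounded along a sequence $L\to\infty$, the right side would tend to zero, while the left side would stay bounded away from zero by tightness.
\end{remark}

\section{Conclusion}

For the scalar Gaussian plant, the lattice hypothesis on the zoom factors is not needed for the existence and uniqueness of an equilibrium, but it is needed for geometric convergence. Without it, the rate is set by the continued fraction of $\theta$, and the slow part of a smooth cost is measured by its sensitivity to the zoom threshold. Our lower bounds hold along sequences of times, and our upper bound in total variation assumes $p\alpha+(1-p)\gamma<1$. The total variation rate without this condition remains open. So does the case of vector plants with separately adapted bin sizes, where the phase lies on a torus.

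\end{document}
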